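\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Population Protocols of Symmetric Games that Count Beyond Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Pavlovian population protocol, anonymous agents meet in pairs and play a fixed symmetric game. An agent keeps its strategy if its payoff reaches a threshold, and otherwise moves to a best response among its other strategies. Bournez, Chalopin, Cohen and Koegler stated that these protocols cannot decide whether a symbol $\sigma$ occurs at least three times. That statement needs an extra hypothesis on the game. We replace it by a bound that holds for all symmetric games, and we give matching protocols.

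A predicate is monadic if it is a Boolean combination of threshold and modulo conditions in one variable. We prove that every monadic predicate is computed by a single symmetric game, ties between best responses being used only to handle populations of two agents. Conversely, a Pavlovian predicate that separates two even populations made only of $\sigma$ is monadic on the inputs with sufficiently many $\sigma$. Over two symbols, a predicate that separates two such populations is therefore Pavlovian if and only if it is monadic. It follows that no symmetric game decides whether one symbol leads another by three, and that Pavlovian predicates are not closed under conjunction.

We also consider the games, possibly with ties, in which the threshold can be reached against every strategy. They compute a predicate that requires at least three $\sigma$ if and only if it is semilinear and rejects all even populations made only of $\sigma$.
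\end{abstract}

\end{frontmatter}

\section{Introduction}

Population protocols \cite{AADFP} describe computation by anonymous finite-state agents that interact in pairs, in an order that they do not control. A protocol computes a predicate if, in every fair execution, the agents end up agreeing on its value. The computable predicates are exactly the semilinear ones \cite{AADFP,AAE}.

Bournez, Chalopin, Cohen and Koegler \cite{Playing,Source} asked how much of this power remains when the interactions come from a symmetric two-player game. The states are then the strategies of the game, and the agents follow the $PAVLOV$ behavior: a player whose payoff reaches a fixed threshold stays, and any other player shifts to a best response among its other strategies. They called these protocols \emph{Pavlovian}, and showed that they compute majority and $[x.\sigma\ge2]$, where $x.\sigma$ is the number of occurrences of the symbol $\sigma$ in the input $x$.

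The main theorem of \cite{Source} states that $[x.\sigma\ge3]$ is not Pavlovian. Its proof compares the input $2\sigma$, made of two symbols $\sigma$, with the input $4\sigma$. It overlooks the strategies against which no player reaches the threshold. We call them \emph{harsh}. When they are present, the statement is false (Section~\ref{sec:thresholds}), so it does not separate Pavlovian predicates from semilinear ones.

The purpose of this article is to find what this comparison of even populations does imply. Say that a predicate $p$ \emph{counts $\sigma$ beyond two} if $p(2k\sigma)\ne p(2\sigma)$ for some $k\ge2$. We use the definition of \cite{Source}, which allows ties between best responses, and we prove three theorems.
\begin{itemize}
\item Every \emph{monadic} predicate, that is, every Boolean combination of one-variable threshold and modulo conditions, is Pavlovian. The protocol can be taken deterministic if populations have size at least $3$ (Theorem~\ref{th:monadic}).
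\item If a Pavlovian predicate $p$ counts $\sigma$ beyond two, then $p\wedge[x.\sigma\ge K]$ is monadic for some $K$ (Theorem~\ref{th:bound}).
\item A predicate $p\wedge[x.\sigma\ge3]$ is computed by a game without harsh strategies if and only if it is semilinear and false on all inputs $2k\sigma$ (Theorem~\ref{th:mild}). The case $p=1$ gives the statement of \cite{Source} for these games.
\end{itemize}
Thus a symmetric game can count up to $3$, and another one can compute majority, but none computes the conjunction of the two predicates, nor $[x.\sigma\ge x.\sigma'+3]$. This answers the question of closure under conjunction raised in \cite{Playing,Source}. Among the predicates that count beyond two all symbols but at most one, the Pavlovian ones are exactly the monadic ones. For arbitrary predicates, we get an exact characterization on the inputs that contain only $\sigma$ or sufficiently many $\sigma$ (Corollary~\ref{cor:along}). A characterization of all Pavlovian predicates on all inputs remains open.

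Sections~\ref{sec:pp} and~\ref{sec:games} fix the definitions. Section~\ref{sec:protocols} gives protocols for thresholds and for monadic predicates. Section~\ref{sec:bounds} proves the bounds. Section~\ref{sec:mild} treats games without harsh strategies.

\paragraph{Related work}
Whether parity and the thresholds $[x.\sigma\ge k]$ are Pavlovian is asked in \cite[Questions 1 and 2]{Playing}; Theorem~\ref{th:monadic} covers both. The abstract of the journal version \cite{Journal} of \cite{Source}, written with Rabie, no longer announces the impossibility of counting to $3$. As we recall it (we did not have its full text), that version gives protocols counting up to $3$ and up to $2^k$ when a dissatisfied player is forced to change strategy. We claim no novelty for these thresholds, nor for the idea of using second best responses to obtain them.

For \emph{asymmetric} games, the same five authors compute all threshold and modulo predicates, and all semilinear predicates when several games are played in parallel \cite{Asym}. They suggest there that symmetric games are weaker, which Theorem~\ref{th:bound} proves. In \cite{Asym}, a dissatisfied player may keep its strategy if it is a best response. For symmetric games with unique best responses, that convention amounts to forbidding harsh strategies.

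We borrow several tools. Describing a game column by column follows \cite[Proposition 1]{Asym}. Counting by a tower of levels comes from \cite{AAER}, and breaking symmetry with primed states from \cite{Source}. Pumping stable configurations is a technique of \cite{AAE}. The recurrent configuration of Section~\ref{sec:bounds} is close to the bottom configurations of Leroux \cite{Leroux}. Monadic predicates were recently studied for general protocols subject to crashes \cite{Robust}.

\section{Population Protocols}
\label{sec:pp}

A protocol $(Q,\Sigma,\iota,\omega,\delta)$ consists of finite sets $Q$ of states and $\Sigma$ of symbols, an input map $\iota:\Sigma\to Q$, an output map $\omega:Q\to\{0,1\}$, and a set $\delta\subseteq Q^4$ of rules, written $rs\to r's'$. It is \emph{deterministic} if each left-hand side has exactly one rule.

Inputs are vectors $x\in\N^\Sigma$ with at least two agents, and configurations are vectors of $\N^Q$. We identify a symbol or a state with its unit vector, and extend $\iota$ linearly. A rule $rs\to r's'$ turns a configuration $C\ge r+s$ into $C-r-s+r'+s'$. Reachability is written $\to^*$. Note that $C\to^*C'$ implies $C+E\to^*C'+E$ for all $E\in\N^Q$.

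An execution is \emph{fair} if the set of configurations that it visits infinitely often is closed under the rules. A protocol \emph{computes} $p:\N^\Sigma\to\{0,1\}$ on $x$ if, in every fair execution from $\iota(x)$, all outputs are eventually $p(x)$ forever. It computes $p$ if it does so on every input.

A configuration is \emph{$\beta$-stable} if only states of output $\beta$ occur in the configurations reachable from it. Any configuration below a $\beta$-stable one is $\beta$-stable. Since the number of agents is constant, a protocol computes $p$ on $x$ if and only if every configuration reachable from $\iota(x)$ can reach a $p(x)$-stable one. We always use this criterion.

\begin{theorem}[\cite{AADFP,AAE}]\label{th:semilinear}
The predicates computed by population protocols are exactly the semilinear ones.
\end{theorem}

A set is semilinear if it is a finite union of linear sets $x_0+\N y_1+\dots+\N y_l$. These are also the sets definable in Presburger arithmetic \cite{GS}.

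\begin{definition}[Monadic Predicate]\label{def:monadic}
A predicate $p$ is \emph{monadic} if there are $K,N\ge1$ such that $p(x+N\tau)=p(x)$ for every symbol $\tau$ and every $x$ with $x.\tau\ge K$.
\end{definition}

Equivalently, $p$ is a Boolean combination of predicates $[x.\tau\ge k]$ and $[x.\tau\equiv k \pmod N]$. All linear congruences are monadic, and so are all linear thresholds with nonnegative coefficients. Changing finitely many values of a predicate preserves both monadicity and semilinearity.

\section{From Games to Population Protocols}
\label{sec:games}

A symmetric game with strategy set $Q$ is a matrix $M$, where $M_{r,s}$ is the payoff of $r$ against $s$. We normalize the threshold to $0$, and say that $r$ \emph{loses} against $s$ if $M_{r,s}<0$. Let $BR(s)$ be the set of the $t\in Q$ that maximize $M_{t,s}$, and $BR_{\ne r}(s)$ the set of maximizers in $Q\setminus\{r\}$.

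\begin{definition}[Pavlovian Protocol \cite{Source}]
The protocol of the game $M$ has the rules $rs\to r's'$ such that
\begin{itemize}
\item $r'\in BR_{\ne r}(s)$ if $r$ loses against $s$, and $r'=r$ otherwise;
\item $s'\in BR_{\ne s}(r)$ if $s$ loses against $r$, and $s'=s$ otherwise.
\end{itemize}
Such a protocol, with any input and output maps, is called \emph{Pavlovian}. So is a predicate that it computes.
\end{definition}

\begin{definition}[Harsh and Mild States]
A state $s$ is \emph{harsh} if every state, including $s$, loses against it. Otherwise it is \emph{mild}.
\end{definition}

\begin{remark}\label{rem:br}
If $r\notin BR(s)$, then $BR_{\ne r}(s)=BR(s)$. This applies in particular whenever $r$ loses against a mild state $s$.
\end{remark}

We will build each column $s$ of $M$ in one of two ways.
\begin{itemize}
\item For a mild state, we give a nonempty set of \emph{offers} and a set of \emph{movers}. The payoff is $1$ for offers, $-1$ for the other movers, and $0$ for the remaining states. On meeting $s$, a mover can go to any offer, except that it stays if it is already an offer. All other states stay. A unique offer is written $b(s)$.
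\item For a harsh state, we give an offer $b(s)$ and a \emph{second offer} $e(s)\ne b(s)$. The payoff is $-1$ for $b(s)$, $-2$ for $e(s)$, and $-3$ elsewhere. On meeting $s$, the state $b(s)$ becomes $e(s)$, and every other state becomes $b(s)$.
\end{itemize}
If all offers are unique, the protocol is deterministic. Since agents are anonymous, a rule $rs\to b(s)b(r)$ may be read with the two agents exchanged. We then say that each agent \emph{advances} from its state to its own offer.

\section{Pavlovian Protocols that Count}
\label{sec:protocols}

\subsection{Thresholds}
\label{sec:thresholds}

We begin with a small protocol that shows the role of harsh states.

\begin{proposition}\label{prop:tower}
For every $k\ge3$, a deterministic Pavlovian protocol with $2k$ states computes $[x.\sigma\ge k]$.
\end{proposition}

\begin{proof}
The states are $0$, $\top$, and two states $a_i,a_i'$ for each level $1\le i<k$. Write $a_k=\top$. The symbol $\sigma$ starts in $a_1$ and all others in $0$. Only $\top$ has output $1$. The map $b$ fixes $0$ and $\top$, and exchanges $a_i$ with $a_i'$. For $i<k$, the state $a_i$ is harsh, with $e(a_i)=a_{i+1}$. The other states are mild, and their movers are all states but $\top$. Up to symmetry, the rules are
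\[
\left\{
\begin{array}{llll}
a_i\,a_i'&\to&a_i\,a_{i+1}&\\
\top\,s&\to&\top\,\top&\text{for $s$ mild}\\
r\,s&\to&b(s)\,b(r)&\text{in all other cases.}
\end{array}
\right.
\]
Until $\top$ appears, an occupied level stays occupied. Hence $\top$ appears only if $x.\sigma\ge k$.

Suppose that $x.\sigma\ge k$ and that $\top$ is absent. Two agents share a level. If their states differ, the first rule applies. Otherwise, let one of them meet a third agent. Either this meeting uses the first rule, or it makes the two states differ. So the sum of the levels can be increased until $\top$ appears. Then any other agent can be turned into $\top$ by at most two meetings.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 3]{Source} claims that the set of states visited infinitely often from $2\sigma$ is closed under all rules. Here that set is $\{a_1,a_1'\}$, and the rule $a_1a_1'\to a_1a_2$ leaves it through a second best response.
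\end{remark}

\subsection{Monadic Predicates}

\begin{theorem}\label{th:monadic}
Every monadic predicate $p$ is Pavlovian. Moreover, a deterministic Pavlovian protocol computes $p$ on all inputs other than those of the form $2\sigma$.
\end{theorem}

Take $K$ and $N$ as in Definition~\ref{def:monadic}. We may assume that $N\ge2$ and $K\ge7N+1$. Each agent will have a \emph{type}. The types evolve until the set of those present determines $p(x)$, and a second mechanism makes this set known to the agents.

\paragraph{Types}
Each symbol $\sigma$ has its own copy of the following types:
\begin{itemize}
\item \emph{walkers} $A_1,\dots,A_K$, of value $1$, and $W_c$ for $c\in\Z/N\Z$, of value $c$;
\item \emph{sleepers} $Z_0$ and $Z_1$, of value $0$;
\item a \emph{gate} $G_\rho$ for each of the $2N$ \emph{reactions} $\rho$ in the list
\[
W_cW_c\to W_{2c}W_0,\qquad W_0W_0\to W_cW_{-c},\qquad W_0W_0\to W_0Z_\beta,
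\]
where $c\ne0$ and $\beta\in\{0,1\}$. Its value is that of the walker type on the left of $\rho$.
\end{itemize}
Reactions of the first kind are called \emph{merges}. Types will change only through the following \emph{events}. In each of them all types belong to the same symbol, and $G_\rho$ has value $c$.
\[
\begin{array}{ll}
\text{exits:}&A_iA_i\to A_iA_{i+1}\ (i<K),\quad A_KA_K\to A_KW_1,\\
&W_cW_c\to W_cG_\rho;\\
\text{captures:}&A_KA_i\to A_KA_K\ (1<i<K),\quad G_\rho W_c\to G_\rho G_\rho;\\
\text{firings:}&G_\rho G_\rho\to\text{the right-hand side of }\rho;\\
\text{wakings:}&Z_\beta\to W_0.
\end{array}
\]
Every agent starts with the type $A_1$ of its symbol. A configuration is \emph{clean} if it has no gate and no two walkers of the same type.

For a set $X$ of walker types, define $x_X\in\N^\Sigma$ as follows. If the type $A_K$ of $\sigma$ is not in $X$, then $x_X.\sigma$ is the number of types of $\sigma$ in $X$. Otherwise, it is the least integer $\ge K$ that is congruent modulo $N$ to the sum of the values of these types.

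\begin{lemma}\label{lem:types}
Suppose that a sequence of events leads from the input $x$ to a clean configuration, whose set of walker types is $Y$. Then $|Y|\ge2$ and $p(x_Y)=p(x)$.
\end{lemma}

\begin{proof}
Fix a symbol $\sigma$. Events preserve the number $x.\sigma$ of its agents, and the sum of their values modulo $N$. The types $A_1$ and $A_K$ never disappear once present. Until $A_K$ appears, the types present are $A_1,\dots,A_i$ for some $i$. So if $A_K\notin Y$, then $x_Y.\sigma=x.\sigma$. If $A_K\in Y$, then these two numbers are at least $K$ and congruent modulo $N$. Hence $p(x_Y)=p(x)$. Finally, either all agents are walkers, or some symbol has both $A_1$ and $A_K$ in $Y$.
\end{proof}

\paragraph{States}
Number the walker types of all symbols from $1$ to $m$. Let $J=2^m$, and list the sets of walker types as $X_0=\emptyset,X_1,\dots,X_{J-1}$, by nondecreasing size. Set $B_0=0$ and
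\[
R_i=B_{i-1}+2N+2,\qquad B_i=2JR_i(B_{i-1}+1)\qquad(1\le i\le m).
\]
For $j=J-1,\dots,0$, set
\[
T_j=\Bigl(1+m\sum_{l>j}T_l\Bigr)(B_m+1).
\]

Under the offer map $b$, the states of the $i$-th walker type form a path, the \emph{tail}, which leads into a \emph{cycle}. The tail consists of $J$ consecutive blocks, of lengths $T_0,\dots,T_{J-1}$. The cycle consists of $J$ consecutive blocks of length $R_i$. In both, the states of block $j$ have \emph{label} $X_j$ and output $p(x_{X_j})$. The \emph{entry} of the type is the first state of its tail. The initial states are the entries of the types $A_1$.

A label is a guess of the set of types present. A walker cannot advance without making its partner advance too. The lengths are chosen so that some walker stays in the correct block while the others catch up.

The type $Z_\beta$ has one state, which is its entry. It has output $\beta$ and offers the entry of $W_0$. A gate has two states of output $0$, exchanged by $b$, one of which is its entry.

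Both states of $G_\rho$ are harsh, and their second offers are the entries of the two products of $\rho$. A walker type $t$ has at most $N+1$ exits. If $tt\to tt'$ is its $l$-th exit, then the $(2l-1)$-th state of block $0$ of its cycle is harsh, and its second offer is the entry of $t'$. The next state still lies in block $0$. All other states are mild.

\paragraph{Rules}
A pair of mild states is \emph{idle} if it consists of
\begin{itemize}
\item two sleepers, or
\item a sleeper and a walker with the same output, or
\item two walkers of distinct types $t,t'$, with the same label $X$, where $t,t'\in X$.
\end{itemize}
A harsh state of type $t$ \emph{captures} a mild state of type $t'$ if $tt'\to tt$ is in the list of captures. The movers of a mild state $s$ are all the states that neither capture $s$ nor form an idle pair with it.

This defines a deterministic Pavlovian protocol $\cP$. A meeting of $r$ and $s$ has one of the following effects, up to symmetry.
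\begin{itemize}
\item If the pair is idle, nothing changes.
\item If $r$ captures $s$, the result is $r,b(r)$: a capture.
\item If $r$ is a harsh walker state and $s=b(r)$, the result is $b(s),e(r)$: an exit.
\item If $r,s$ are the two states of a gate, the result is $e(s),e(r)$: a firing.
\item Otherwise both agents advance. This is a waking if one of them is a sleeper. If not, no type changes, and we call the meeting a \emph{step}.
\end{itemize}

The protocol $\cP^+$ has, in addition, one tie per symbol. The third state $r$ of block $0$ of the cycle of $A_1$ has the two offers $b(r)$ and $b^2(r)$. An agent that advances from $r$ may thus take a \emph{shortcut}. This choice is free, unless its partner is in $b(r)$, which forbids the shortcut, or in $b^2(r)$, which forces it. The list of effects is otherwise the same.

From now on, we consider either $\cP^+$ on any input $x$, or $\cP$ on an input $x$ not of the form $2\sigma$.

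\begin{lemma}\label{lem:read}
From a reachable clean configuration whose set of walker types is $Y$, steps lead to a configuration in which all walkers have label $Y$.
\end{lemma}

\begin{proof}
Take an execution that leads to the given configuration. Let $C$ be the configuration just after its last event, or the initial one if there is no event. Then $C$ is clean, so this last event is neither a capture nor an exit into a gate. Hence some walker is at its entry in $C$. It suffices to show that every maximal sequence of steps from $C$ is finite, and ends with all labels equal to $Y$.

Two walkers of label $Y$ are idle, so each step involves a walker whose label before the step is not $Y$. Call a walker \emph{astray} if it is on its cycle with a label other than $Y$. We number the walkers by their types.

\emph{Claim: if each of some consecutive steps involves an astray walker of number at most $i$, then there are at most $B_i$ of these steps.}

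This is trivial for $i=0$. Let $i\ge1$, and suppose that walker $i$ advances $2JR_i$ times on its cycle during these steps. Then it crosses the whole block of label $Y$, which takes a stretch of at least $R_i$ steps. During this stretch it is not astray, so the induction hypothesis gives $R_i\le B_{i-1}$, which is false. Hence walker $i$, if present, advances fewer than $2JR_i$ times on its cycle. These advances cut the other steps into at most $2JR_i$ stretches, each of length at most $B_{i-1}$. This proves the claim.

Only finitely many steps involve a walker in its tail, and at most $B_m$ consecutive steps do not. So the sequence is finite. At its end, all pairs of walkers are idle. As $|Y|\ge2$, they all have the same label $X$, and $X\supseteq Y$.

Write $Y=X_j$, where $j\ge1$. At the start, some walker is in a tail block of index less than $j$. At the end none is, since $X\supseteq Y$. Consider the first time when none is. Some walker $a$ has then just reached the first state of tail block $j$. Afterwards, at most $m\sum_{l>j}T_l$ steps involve a walker in a tail block other than $j$. Every other step involves an astray walker. By the claim, fewer than $T_j$ steps remain in total. So $a$ never leaves block $j$, and $X=Y$.
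\end{proof}

\begin{lemma}\label{lem:control}
From a reachable configuration, each of the following events can be carried out without causing any other event:
\begin{enumerate}
\item any exit or firing whose two agents are present;
\item if some gate is present, any capture or waking whose agents are present.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Exits in $\cP$.} Let $a,a'$ be two walkers of type $t$. Suppose first that there is a walker $a''$ of another type. If $t$ is not a type $A_1$, we take $a''$ of type $A_1$, which is always possible. Then no capture can occur between $a''$ and $a$ or $a'$.

Whenever $a$ or $a'$ has label $\emptyset$, it can advance without the other by a step with $a''$. Moreover, we can always advance both by one state. If both labels are $\emptyset$, we use $a''$ twice. Otherwise, their own meeting is a step. So we can bring them onto the cycle, rotate them together, and change their distance by one at each turn. They can therefore reach any two states of the cycle, in particular those of the desired exit.

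If there is no such $a''$, then $t$ is a type $A_1$. All agents have type $t$, since a gate or a sleeper implies a walker $A_K$. There are at least three agents, and $t$ has only one exit. We follow the same procedure with any third agent as $a''$, and stop as soon as an exit occurs.

\emph{Exits in $\cP^+$.} The same argument applies unless $t$ is a type $A_1$. In that case, let $a$ and $a'$ meet repeatedly, until an exit occurs. They reach the cycle. As long as they are not on consecutive states, let $a$ take the shortcut at each turn, and let $a'$ avoid it. Each shortcut changes their distance by one, and a shortcut forced on $a'$ leaves them on consecutive states. So they become consecutive. They then rotate without shortcuts up to the exit.

\emph{Firings.} If the two agents are in the same state, one of them first makes a step with a walker $A_1$. Then they meet.

\emph{Captures and wakings.} A sleeper wakes when it meets a gate. Steps with a gate bring a walker $A_K$ to a harsh state and a walker $A_i$ to a mild state, after which the first captures the second. A meeting of $G_\rho$ and $W_c$, of the same value, is a capture unless $W_c$ is in a harsh state. In that case it is a step, and the next meeting is a capture.
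\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:monadic}]
Start from any reachable configuration, and let $\beta=p(x)$. By Lemma~\ref{lem:control}, any reaction whose two walkers are present can be carried out, by an exit, a capture and a firing. This leaves the number of gates of each type unchanged.

\emph{We first remove the gates.} Fire until each gate type has at most one agent. Suppose that some symbol $\sigma$ still has a gate. Then its type $A_K$ is present, and $x.\sigma\ge K$. For this symbol, wake all sleepers, apply the exit of $A_1$ until one $A_1$ is left, and capture all $A_i$ with $1<i<K$. Then apply the exit of $A_K$ until one $A_K$ is left, and merge as long as possible. This terminates, since a merge decreases the number of walkers $W_c$ with $c\ne0$.

The symbol now has one $A_1$, one $A_K$, at most $2N$ gates, and at most $N-1$ walkers $W_c$ with $c\ne0$. Its other agents have type $W_0$, and there are at least $K-3N-1\ge4N$ of them. To remove a gate of value $c$, let it capture a walker $W_c$, and fire. If $c\ne0$, this walker is first created by $W_0W_0\to W_cW_{-c}$. Each removal uses at most two walkers $W_0$, so all gates of $\sigma$ can be removed. We do this for every symbol.

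\emph{We then clean the configuration.} Apply the exits of the types $A_i$, then the merges, then the reactions $W_0W_0\to W_0Z_\beta$, each as long as possible. The result is clean. By Lemmas~\ref{lem:types} and~\ref{lem:read}, we can give all walkers the label $Y$, and hence the output $\beta$.

If a sleeper $Z_{1-\beta}$ remains, wake it by a meeting with a walker, and clean again. This decreases the number of such sleepers. When none is left, all pairs are idle and all outputs are $\beta$.
\end{proof}

\section{Bounds on the Power of Symmetric Games}
\label{sec:bounds}

In this section the game is arbitrary, and may have ties. We first isolate the valid part of the argument of \cite{Source}, and extend it to ties and to all predicates that count beyond two.

\begin{proposition}\label{prop:harsh}
If a Pavlovian protocol computes a predicate that counts $\sigma$ beyond two, then rules of the form $rr\to r'r'$ lead from $\iota(\sigma)$ to a harsh state.
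\end{proposition}

\begin{proof}
Draw an arc from $r$ to $r'$ when $rr\to r'r'$ is a rule. Let $T$ be a strongly connected component that is reachable from $\iota(\sigma)$ and that no arc leaves. Suppose that all its states are mild.

If some $r\in T$ does not lose against itself, then $T=\{r\}$. Otherwise, $BR(r)\subseteq T$ for all $r\in T$, by Remark~\ref{rem:br}. In both cases, a meeting of two states of $T$ yields states of $T$.

By moving its agents in pairs, every input $2k\sigma$ can reach a configuration with all states in $T$, and then a stable one. If $2k>|Q|$, two agents of this stable configuration share a state, and together they can visit all of $T$. So $\omega$ is constant on $T$. Hence $p(2k\sigma)$ is this constant for every $k\ge1$, a contradiction.
\end{proof}

A harsh state changes the state of every agent that it meets. This constrains the whole protocol.

\begin{theorem}\label{th:bound}
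Let $p$ be a Pavlovian predicate that counts $\sigma$ beyond two. There are $K,N\ge1$ such that, for every symbol $\tau$,
\[
p(x+N\tau)=p(x)\qquad\text{whenever }x.\sigma\ge K\text{ and }x.\tau\ge K.
\]
In particular, $p\wedge[x.\sigma\ge K]$ is monadic.
\end{theorem}

We give the consequences before the proof.

\begin{corollary}
Let $\sigma\ne\sigma'$ and $k\ge3$. Neither $[x.\sigma\ge x.\sigma'+k]$ nor $[x.\sigma\ge3]\wedge[x.\sigma\ge x.\sigma']$ is Pavlovian. Over two or more symbols, Pavlovian predicates thus form a proper subclass of the semilinear ones, closed under neither conjunction nor disjunction.
\end{corollary}

\begin{proof}
Both predicates count $\sigma$ beyond two. Both accept inputs, with arbitrarily many $\sigma$ and $\sigma'$, that are rejected once any positive number of $\sigma'$ is added. So Theorem~\ref{th:bound} excludes them. On the other hand, $[x.\sigma\ge3]$ is Pavlovian by Proposition~\ref{prop:tower}, and $[x.\sigma\ge x.\sigma']$ is Pavlovian by \cite[Proposition 5]{Source}. The case of disjunction follows, since exchanging the outputs computes the negation.
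\end{proof}

\begin{corollary}\label{cor:exact}
Let $p$ be a predicate.
\begin{enumerate}
\item If $p$ counts beyond two all symbols but at most one, then $p$ is Pavlovian if and only if it is monadic.
\item In general, $p$ is monadic if and only if all predicates that agree with $p$ on populations of size at least $3$ are Pavlovian.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:monadic} gives one direction of each item. For the first, let $p$ be Pavlovian. For $K$ large, it is the disjunction of the monadic predicates $p\wedge[x.\sigma\ge K]$, over the symbols $\sigma$ that it counts beyond two, and of its restriction to the inputs where all these symbols occur fewer than $K$ times. This restriction is semilinear with at most one unbounded coordinate. It is monadic, since semilinear subsets of $\N$ are ultimately periodic. For the second item, replace each value $p(2\sigma)$ by $1-p(4\sigma)$, and apply the first.
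\end{proof}

We now prove Theorem~\ref{th:bound}. We will attach conserved weights to states, and show that only agents of equal weight can change their weights. This forces a period.

Let $N=2\cdot(4^{|Q|})!$, and suppose that no $K$ works for some symbol $\tau$. For some $\beta$, the semilinear set of inputs $x$ with $p(x)=\beta\ne p(x+N\tau)$ then has elements with $\min(x.\sigma,x.\tau)$ arbitrarily large. So does one of its linear sets. Let $x_0$ be its base and $y$ the sum of its periods. Then $y.\sigma>0$, $y.\tau>0$, and
\begin{equation}\label{eq:ray}
p(x_0+iy)=\beta,\qquad p(x_0+iy+N\tau)=1-\beta\qquad\text{for all }i\ge0.
\end{equation}

\paragraph{A recurrent configuration}
Write $C\Rightarrow C'$ if $C+i\,\iota(y)\to^*C'$ for some $i\ge0$. This relation is reflexive, transitive, and preserved by adding the same configuration on both sides.

There is a configuration $C$ with $\iota(x_0)\Rightarrow C$ such that, whenever $C\Rightarrow C'$, we have $C'\Rightarrow C''$ for some $C''\ge C$. Otherwise we could build a sequence $C_0\Rightarrow C_1\Rightarrow\cdots$ with $C_j\not\ge C_i$ for all $i<j$, contradicting Dickson's lemma. Fix such a $C$, and let
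\[
\cR=\{C' : C\Rightarrow C'\},\qquad H=\{h\in\N^Q : C+h\in\cR\}.
\]
If $C'\in\cR$ and $h\in H$, then $C\Rightarrow C+h\Rightarrow C'+h$. So $\cR+H\subseteq\cR$, and $H$ is closed under addition. It contains $\iota(y)$.

Let $D\subseteq Q$ be the union of the supports of the elements of $H$, and let $\Gamma=H-H$, a subgroup of $\Z^D$. The set $D$ contains $\iota(\sigma)$ and $\iota(\tau)$. By adding an element of $H$ to a configuration of $\cR$, we can make all its coordinates in $D$ as large as we wish.

\begin{lemma}\label{lem:diff}
If $C_1,C_2\in\cR$ and $C_1\le C_2$ outside $D$, then $C_2-C_1\in\Gamma$. In particular, $C_1=C_2$ outside $D$.
\end{lemma}

\begin{proof}
Choose $h\in H$ with $E=C_2+h-C_1\ge0$. By the choice of $C$, we have $C_1\Rightarrow C+h_1$ for some $h_1\in H$. Then $C\Rightarrow C_2+h=C_1+E\Rightarrow C+h_1+E$. So $h_1+E\in H$, and $C_2-C_1=(h_1+E)-(h_1+h)\in\Gamma$.
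\end{proof}

\paragraph{Weights}
The \emph{weight} $w(s)$ of a state $s\in D$ is the class of the vector $2s$ in the group $\Z^D/\Gamma$. States outside $D$ have no weight. A \emph{split} replaces two equal weights $c,c$ by weights $c',c''$ with $c'+c''=2c$.

\begin{lemma}\label{lem:split}
The number of agents outside $D$ is the same in all configurations of $\cR$. A rule applied in a configuration of $\cR$ either preserves the multiset of weights or performs a split.
\end{lemma}

\begin{proof}
A rule $rs\to r's'$ with $r,s\in D$ can be applied in some configuration of $\cR$. By Lemma~\ref{lem:diff},
\begin{equation}\label{eq:conserve}
r',s'\in D\qquad\text{and}\qquad r'+s'-r-s\in\Gamma.
\end{equation}
So the rule preserves the sum of the weights. Moreover, a rule $ss\to s's'$ with $s\in D$ gives $w(s')=w(s)$; this is the reason for the factor $2$ in the definition of $w$. By \eqref{eq:conserve} and Proposition~\ref{prop:harsh}, the set $D$ contains a harsh state $q$.

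Call $s\in D$ \emph{faithful} if all states of $BR(s)$ lie in $D$ and have weight $w(s)$. A harsh state $s\in D$ is faithful, since $ss\to s's'$ is a rule for every $s'\in BR(s)\setminus\{s\}$. In particular, $q$ is faithful.

Every $s\in D$ with $w(s)\ne w(q)$ is faithful too. To see this, we may assume that $s$ is mild. As $s\notin BR(q)$, an agent in state $s$ that meets $q$ moves into $BR(q)$, and gets weight $w(q)$. Its partner must then get weight $w(s)$, whatever its choice. So $q$ loses against $s$. By Remark~\ref{rem:br}, it can move to any state of $BR(s)$, and hence $s$ is faithful.

We now examine the rules applied in $\cR$.

\emph{Both agents are in $D$.} Let the rule be $rs\to r's'$. If $w(r)=w(s)$, it performs a split. Otherwise one of the two weights, say $w(s)$, differs from $w(q)$. Then $s$ is faithful, and $r\notin BR(s)$. So $r'=r$ or $r'\in BR(s)$, and $w(r')\in\{w(r),w(s)\}$. As the sum is preserved, so is the multiset.

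\emph{Exactly one agent is in $D$.} Let the rule be $\ell s\to\ell's'$, with $\ell\notin D$ and $s\in D$. By Lemma~\ref{lem:diff}, no such rule has both results in $D$. It thus suffices to show that one result is in $D$ and has weight $w(s)$.

This is clear if $s'=s$. If $\ell'=\ell$, Lemma~\ref{lem:diff} gives $s'-s\in\Gamma$, and we are done. So assume that both agents lose. If $s$ is faithful, then $\ell\notin BR(s)$, and $\ell'\in BR(s)$ has weight $w(s)$. We are left with the case $w(s)=w(q)$, in which we may also assume that $s'\ne q$.

Consider a meeting of $\ell$ with $q$. The first agent moves to some $q'\in BR(q)\subseteq D$. Hence the second must leave $D$, whatever its choice. So $q$ loses against $\ell$, and $BR_{\ne q}(\ell)$ is disjoint from $D$. Take $t\in BR_{\ne q}(\ell)$. As $t\ne s$ and $s'\in BR_{\ne s}(\ell)$, we have $M_{s',\ell}\ge M_{t,\ell}$. As $s'\ne q$, this shows that $s'\in BR_{\ne q}(\ell)$. Therefore $\ell q\to q's'$ is a rule.

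Apply the two rules $\ell s\to\ell's'$ and $\ell q\to q's'$ to one and the same configuration of $\cR$. The results differ by $\ell'-s+q-q'$, which is nonnegative outside $D$. By Lemma~\ref{lem:diff}, this vector is in $\Gamma$. Hence $\ell'\in D$, and $w(\ell')=w(s)+w(q')-w(q)=w(s)$.

\emph{No agent is in $D$.} By the previous cases, the number of agents outside $D$ never increases along $\Rightarrow$ in $\cR$. Every configuration of $\cR$ leads to one above $C$, so this number is constant. Hence both results are outside $D$, and no weight changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Enumerate $H$ as $h_1,h_2,\dots$, and let $C_i=C+h_1+\dots+h_i\in\cR$. The number of agents of $C_i$ in state $\iota(\tau)$ tends to infinity. By \eqref{eq:ray}, we can fix executions $C_i\to^*S_i$, where $S_i$ is $\beta$-stable.

There are finitely many weights, hence finitely many kinds of splits. Pass to a subsequence along which each coordinate of $S_i$, and the number of uses of each kind of split, is constant or tends to infinity. Let $U$ be the set of the states whose coordinate tends to infinity. By Lemma~\ref{lem:split}, $U\subseteq D$. For $u\in\N^U$, the configuration $S_i+u$ lies below some $S_j$. Therefore
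\begin{equation}\label{eq:pump}
S_i+u\text{ is $\beta$-stable for all }u\in\N^U.
\end{equation}

Call a split \emph{frequent} if its number of uses tends to infinity. For each frequent split of $c,c$ into $c',c''$, draw arcs from $c$ to $c'$ and to $c''$. Let $V(c)$ be the set of weights reachable from $c$, including $c$, and let $c_0=w(\iota(\tau))$.

We claim that $V(c)$ meets $w(U)$ for every $c\in V(c_0)$. Count the agents with weight in $V(c)$ along the execution $C_i\to^*S_i$. Frequent splits never decrease this count, and the other splits decrease it by a bounded amount in total. If $c_0\in V(c)$, the initial count tends to infinity. Otherwise some arc enters $V(c)$ from outside, and each use of the corresponding frequent split increases the count. In both cases the final count tends to infinity, which proves the claim.

We deduce that, for some integer $d$ with $1\le d\le4^{|Q|}$,
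\begin{equation}\label{eq:comb}
d\,c_0\text{ is a sum of elements of }w(U).
\end{equation}
If $c_0\in w(U)$, take $d=1$. Otherwise let $V=V(c_0)\setminus w(U)$. For each $c\in V$, choose a frequent split of $c,c$ with one product strictly closer to $w(U)$ in the graph. For $c,c'\in V$, let $P_{c,c'}\in\{0,1,2\}$ be the number of products of this split that equal $c'$. Then, for every $c\in V$,
\begin{equation}\label{eq:system}
2c-\sum_{c'\in V}P_{c,c'}\,c'\quad\text{is a possibly empty sum of elements of }w(U).
\end{equation}
The matrix $P/2$ is the transient part of an absorbing Markov chain, so its spectral radius is less than $1$. Hence $d=\det(2I-P)$ is a positive integer, at most $4^{|Q|}$. The adjugate of $2I-P$ has integer entries. They are nonnegative, since it equals $\frac d2\sum_{k\ge0}(P/2)^k$. Combining the relations \eqref{eq:system} with the coefficients of its row $c_0$ gives \eqref{eq:comb}.

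As $2d$ divides $N$, \eqref{eq:comb} yields some $u\in\N^U$ with $N\iota(\tau)-u\in\Gamma$. So $N\iota(\tau)+h=u+h'$ for some $h,h'\in H$. Take $i$ in the subsequence so large that $h'$ is among $h_1,\dots,h_i$. Then
\[
\iota(x_0+N\tau)\ \Rightarrow\ C+h+N\iota(\tau)\ =\ C+h'+u\ \Rightarrow\ C_i+u\ \to^*\ S_i+u.
\]
By \eqref{eq:pump}, some input $x_0+jy+N\tau$ reaches a $\beta$-stable configuration. This contradicts \eqref{eq:ray}.
\end{proof}

\section{The Power of Games Without Harsh Strategies}
\label{sec:mild}

By Proposition~\ref{prop:harsh}, a game without harsh strategies cannot count beyond two. For semilinear predicates that require three occurrences of $\sigma$, this is the only obstruction.

\begin{theorem}\label{th:mild}
Let $p$ be a predicate that is false whenever $x.\sigma\le2$. Then $p$ is computed by the protocol of a symmetric game without harsh strategies, ties being allowed, if and only if $p$ is semilinear and $p(2k\sigma)=0$ for all $k\ge1$.
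\end{theorem}

This shows that Theorem~\ref{th:bound} is sharp on the inputs that it concerns. Say that two predicates \emph{agree along $\sigma$} if they coincide on all inputs $n\sigma$ with $n\ge2$ and, for some $K$, on all inputs with $x.\sigma\ge K$.

\begin{corollary}\label{cor:along}
A predicate $p$ agrees along $\sigma$ with a Pavlovian predicate if and only if, for some $K$, one of the following holds:
\begin{enumerate}
\item $p\wedge[x.\sigma\ge K]$ is monadic;
\item $p\wedge[x.\sigma\ge K]$ is semilinear, and $p$ does not count $\sigma$ beyond two.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Theorems~\ref{th:semilinear} and~\ref{th:bound}. Conversely, let $p'$ be the predicate $p\wedge[x.\sigma\ge K]$, changed on finitely many multiples of $\sigma$ so that it agrees with $p$ along $\sigma$. In the first case, apply Theorem~\ref{th:monadic} to $p'$. In the second, we may assume by negation that $p(2\sigma)=0$, and we apply Theorem~\ref{th:mild} to $p'\wedge[x.\sigma\ge3]$.
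\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mild}]
The conditions are necessary by Theorem~\ref{th:semilinear} and Proposition~\ref{prop:harsh}. Assume that they hold, and let $\gamma=p(3\sigma)$. Three agents with input $\sigma$ will help the others to simulate an ordinary protocol.

Let $\cP'=(Q',\Sigma,\iota',\omega',\delta')$ compute $z\mapsto p(z+3\sigma)$. We may assume that it is also correct on a single agent. For this, give each symbol $\tau$ a new initial state of output $p(\tau+3\sigma)$, and let a meeting that involves new states only replace them by the old initial states.

\emph{States.} Below, $\beta\in\{0,1\}$, and $\mu\in\{\bot,0,1\}$ is called a \emph{mode}. All states are mild.
\begin{itemize}
\item The \emph{seeds} $\tau\in\Sigma$ are the initial states. They have output $0$ and offer $h_\bot$.
\item The \emph{keepers} $g_\beta,g'_\beta$ have output $\beta$ and offer $h_\beta$.
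\item The \emph{free} states are the \emph{helpers} $h_\mu,h'_\mu$, of output $1$ exactly when $\mu=1$, and the \emph{workers} $s\in Q'$, of output $\omega'(s)$.
\item For each free state $s$, and each free state or keeper $t$, there is a \emph{committed} state $[s,t]$ that offers $t$. It counts as a helper or a worker as $s$ does, with the same output and mode. The offers of $s$ are all the states $[s,t]$.
\end{itemize}

\emph{Rules.} In the following pairs, each state is a mover of the other, so both agents advance:
\begin{itemize}
\item two seeds $\sigma$;
\item two free states;
\item $[s_1,t_1]$ and $[s_2,t_2]$, when $s_1s_2\to t_1t_2$ is, up to the order on each side, a rule of $\cP'$ or one of
\begin{equation}\label{eq:helpers}
h_\mu h_\mu\to h_\mu h'_\mu,\qquad h'_\bot h'_\bot\to h'_\bot g_\gamma,\qquad h'_\beta h'_\beta\to h'_\beta\,\iota'(\sigma).
\end{equation}
\end{itemize}
Two free agents can thus commit to any offers, and can carry out any of these rules in two meetings.

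Say that $r$ \emph{converts} $s$ if $s$ is a mover of $r$ but $r$ is not a mover of $s$. Then $r$ stays, and $s$ becomes the offer of $r$. The conversions are as follows.
\begin{enumerate}
\item[(a)] A committed helper offering $g_\gamma$ converts the seed $\sigma$.
\item[(b)] A committed helper of mode $0$ or $1$ offering $\iota'(\tau)$ converts the seed $\tau$.
\item[(c)] A committed helper offering one of $g_\beta,g'_\beta$ converts the other.
\item[(d)] A committed helper offering $s\in Q'$ converts every $[s,t]$.
\item[(e)] A worker $[s,g_{\omega'(s)}]$ converts every keeper.
\item[(f)] The keeper $g_\beta$ converts $g'_0$ and $g'_1$.
\item[(g)] In the pairs not covered above, a keeper converts every helper, and a seed converts every helper of mode $\bot$.
\end{enumerate}
There are no other movers.

\emph{Invariants.} Let a seed $\tau$ carry the symbol $\tau$, a helper or a keeper carry $\sigma$, and a worker carry the symbol for which it was created. The symbols carried always sum to $x$. Workers never disappear. If we ignore their offers, they form a configuration of $\cP'$ reachable from the symbols that they carry.

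Once there is a helper, there is always an unprimed one, free or committed. The number of helpers decreases only when two primed ones meet, and one of these two remains. Helpers first appear as a pair, so from then on there are at least two. The first keeper is created by a helper, and from then on there is always a keeper. Before that, there is no worker, all helpers have mode $\bot$, and all outputs are $0$.

Now take a reachable configuration. We distinguish two cases.

\emph{No configuration with a keeper can be reached.} Then the configuration is $0$-stable, and we must show that $p(x)=0$. If not, then $x.\sigma\ge3$, and $x$ is not an even multiple of $\sigma$. The only seeds used so far are pairs of seeds $\sigma$. Pair these seeds until at most one is left. Some seed remains, and it converts all helpers to $h_\bot$ by (g). If $x.\sigma$ is odd, a keeper can now be created by (a). If $x.\sigma$ is even, there are at least four helpers, and a keeper can be created by \eqref{eq:helpers}. Both contradict our assumption.

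\emph{A configuration with a keeper can be reached.} Go to it. Any helper becomes free after at most two meetings with a keeper, by (c) and (g). So we can apply (b), (c) and (d) at will: we commit two free helpers, one to the desired offer and one to $h_\bot$, use the first, and free both again. After a use of (c), we free them with the keeper just converted, which leaves that keeper unchanged.

Turn all seeds into workers by (b). Make one keeper unprimed and the others primed by (c), and turn the latter into helpers by (f). As long as there are three helpers, convert them to the same state $h_\beta$ by (g), and turn one of them into a worker by \eqref{eq:helpers}. There are now no seeds, one keeper and two helpers, and these numbers can no longer change. The workers carry $x-3\sigma$.

If there is no worker, then (e) was never used, and the keeper has output $\gamma=p(x)$. Otherwise, free the workers by (d), and simulate $\cP'$ up to a $p(x)$-stable configuration. Let a worker meet a free helper and commit to $g_{p(x)}$, and apply (e). In both cases, finish by converting the two helpers to $h_{p(x)}$. All outputs are now $p(x)$. Those of the workers cannot change, by stability in $\cP'$. Hence that of the keeper cannot change, and neither can those of the helpers.
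\end{proof}

\end{document}
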